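# The Price of Exactness in Decentralized Linear Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip averaging tolerates any pattern of link failures and needs no tuning. We ask whether decentralized training can do the same, by learning a model within a modest number of the intervals over which gossip mixes. For the standard class of methods it cannot. We construct a ridge regression problem on $K$ nodes, with polynomial condition number, on which CoLa, gradient tracking and every other exact stationary linear method need $2^{\Omega(K^{1/4})}$ such intervals. Extra memory, longer messages and smaller constant stepsizes do not help. The obstruction is exactness itself: if the target accuracy is fixed in advance, a stationary linear method attains the accelerated rate on every schedule, up to logarithms.

## 1 Introduction

Personal devices connect when they can. Some pairs meet constantly, others rarely, and no device knows how long information takes to cross the network. Averaging copes well with this. Pairwise gossip halves the disagreement once the links used have connected the network $\mathrm{poly}(K)$ times, however long that takes [Nedić et al., 2009].

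CoLa [He et al., 2018] was designed to bring such resilience to the training of linear models without parameter tuning. However, its guarantee for time-varying graphs modifies the algorithm to perform $B$ gossip steps per computation, where $B$ bounds the length of a mixing interval. The guarantee for DIGing [Nedić et al., 2017] uses $B$ to set the stepsize. We ask whether a method that is told nothing about the schedule can still keep pace with gossip.

**Contributions.** We answer this question for methods that repeat a fixed linear rule in states, messages and gradients.

- *Rigidity.* All exact methods in this class have the same rest states. When links stay up long enough, each of them computes the pairwise equalization of Lu et al. [2011] (Theorem 1).
- *An exponential gap between learning and averaging.* One ridge regression instance and one ordering of links stall all these methods for $2^{\Omega(K^{1/4})}$ periods. Each period averages to accuracy $2^{-K}$ (Theorem 2).
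- *An accelerated rate without exactness.* A method with a prescribed limiting error $\varepsilon$ needs only $O(\sqrt\kappa\log(\kappa/\varepsilon)\log K)$ mixing intervals on every schedule (Theorem 3).

### 1.1 Problem statement

**Setup.** Each of $K\ge2$ nodes holds a $1$-strongly convex and $\kappa$-smooth function $F_k$ on $\mathbb R^d$, with $\kappa>1$ and minimizer $c_k$. The nodes seek the minimizer $w^\star$ of $\frac1K\sum_kF_k$. We write $|\cdot|$ for the Euclidean norm.

**Data partitioning.** In ridge regression, node $k$ holds the examples $(A_i,b_i)$, $i\in\mathcal P_k$, and
$$F_k(w)=\tfrac\lambda2|w|^2+\tfrac K2\textstyle\sum_{i\in\mathcal P_k}(A_i^\top w-b_i)^2 .$$
Take $\lambda=1/2$ and $d$ examples per node. Up to constants, this realizes every *quadratic instance*
$$F_k(w)=\tfrac12(w-c_k)^\top H_k(w-c_k),\qquad I\preceq H_k\preceq\kappa I .$$

**Network topology.** A *schedule* is a sequence of doubly stochastic matrices $\mathcal W^t$ with diagonal entries at least $1/2$. Put $\Phi(t,\tau)=\mathcal W^{t-1}\cdots\mathcal W^\tau$ and $J=\frac1K\mathbf 1\mathbf 1^\top$. The interval $[\tau,t)$ is a *mixing window* if $\|\Phi(t,\tau)-J\|_2\le1/2$. We place no bound on its length.

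In a *single-link schedule*, each round either averages one pair of nodes with weights $1/2$ or is idle, meaning $\mathcal W^t=I$.

### 1.2 Related work

Rates under window assumptions are known for gradient tracking [Nedić et al., 2017], its accelerated and stochastic variants [Li and Lin, 2021; Alghunaim, 2026], and decentralized SGD [Koloskova et al., 2020]. They depend on the window length. With a server, Mishchenko et al. [2018] obtain a rate per epoch that is independent of delays.

For graphs connected in every round, optimization costs a factor of about $\sqrt\kappa$ more than gossip [Kovalev et al., 2021]. Yarmoshik and Klimenko [2026] prove an additional logarithmic factor when the global condition number is used. Our lower bound concerns a narrower class of methods, on graphs that are connected only over time, and gives a stretched-exponential gap.

Our class extends the state-space family of Sundararajan et al. [2020] to several, possibly implicit, gradient evaluations per round. Theorem 1 is in the spirit of the internal model principle [Francis and Wonham, 1976]. Pairwise equalization and its conserved gradient sum are due to Lu et al. [2011], who proved asymptotic convergence in dimension one.

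On quadratics, equalization is a product of orthogonal projections. Such products can fail to converge in infinite dimension [Kopecká and Müller, 2014], and cyclic order can lose polynomial factors in finite dimension [Sun and Ye, 2016]. Our projections are much more constrained, because a meeting equalizes all coordinates of both nodes. The idea that many small equalizations dissipate less than one large one is familiar from stepwise charging of capacitors [Svensson and Koller, 1994].

Theorem 3 combines Nesterov's method with dynamic average consensus, for which cascades were already used by Zhu and Martínez [2010]. Lemma 3 is a bound of the kind studied by Chazelle [2011]. Its proof uses sorted partial sums, as in Hendrickx and Tsitsiklis [2013].

## 2 The decentralized algorithms

We store lists of vectors in $\mathbb R^d$ as the rows of matrices.

**Definition 1 (Stationary linear method).** Node $k$ keeps a finite list of state vectors $s_k^t$, with $s_k^0=0$. In round $t$ it forms $r$ query points $y_k^t$ and a list of messages $z_k^t$. It obtains
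$$g_k^t=\nabla F_k(y_k^t)\quad\text{(row by row)},\qquad u_k^t=\textstyle\sum_l\mathcal W^t_{kl}(z_l^t-z_k^t).$$
These quantities satisfy
$$\mathcal M\,[\,s_k^{t+1};\,s_k^t;\,y_k^t;\,z_k^t;\,g_k^t;\,u_k^t\,]=0\tag{1}$$
for a fixed real matrix $\mathcal M$. The equations must determine all variables of a round uniquely from the current states. The *model* $w_k^t$ is the first query point.

The size and entries of $\mathcal M$ may depend on $K$, $d$ and $\kappa$. Since (1) is implicit, it covers proximal steps, exact local solves and several exchanges per round.

**Assumption 1 (Settling).** On a quadratic instance, under any single-link schedule that is eventually constant, all variables converge and $u_k^t\to0$. If a link remains up, its endpoints have the same limiting query points.

In words, two nodes left together reach an agreement that survives removal of their link.

**Assumption 2 (Exactness).** For $h\in[1,\kappa]$ and $b\in\mathbb R$, consider (1) for one node in dimension one, with $s^0=0$, $u^t=0$ and $g^t=hy^t-b\mathbf 1+e^t$. The run with $e^t=0$ converges, and its model tends to $b/h$. Every convergent run with $e^t\to0$ has the same limiting query points.

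Identical nodes never disagree, so a method that solves every instance must solve this one when $e^t=0$. The last condition says that transient errors, such as data that is later corrected, leave no permanent trace.

**CoLa.** For ridge regression, take $f(v)=|v|^2/(2\lambda)$ and $g_i(x)=x^2/2-b_ix$ in the notation of He et al. Use the default parameters and exact local solves, and put $w_k=v_k/\lambda$. Optimality in the local subproblem gives
$$\nabla F_k(w_k)=v_k-KA_{[k]}x_{[k]}.$$
The right side changes only through gossip. Calling it $\varphi$, the algorithm becomes
$$z=v,\qquad g=\varphi+u,\qquad \varphi^+=g,\qquad v^+=\lambda y .$$
An idle node stays fixed after its first round. Across a link $\{k,l\}$, the difference of the models is multiplied in each round by the contraction $I-\frac\lambda2(H_k^{-1}+H_l^{-1})$. A node that never communicates has $g=0$. Both assumptions therefore hold.

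**Gradient tracking.** DIGing has state $(x,\varphi)$, query $y=x$, messages $z=(x,\varphi+g)$ and updates
$$x^+=x+u_1-\alpha(\varphi+g),\qquad \varphi^+=\varphi+u_2 .$$
At a fixed point of a node or a linked pair, $\varphi+g=0$ and the models agree. A node that never communicates has $\varphi=0$. Both assumptions thus hold for every constant stepsize at which single nodes and single pairs converge.

**The cascade method.** The following method gives up exactness. Each node replays $S$ accelerated gradient steps, and each step has its own correction register.

> **Algorithm 1: Cascade**
>
> **Input:** depth $S$, $\vartheta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and registers $\varphi_{k,j}=0$ for $0\le j<S$.
>
> In every round, node $k$ does the following.
> 1. Set $x_{k,0}=y_{k,0}=0$.
> 2. For $j=0,\dots,S-1$, compute
> $$v_{k,j}=\nabla F_k(y_{k,j})+\varphi_{k,j},\qquad x_{k,j+1}=y_{k,j}-v_{k,j}/\kappa,$$
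> $$y_{k,j+1}=x_{k,j+1}+\vartheta(x_{k,j+1}-x_{k,j}).$$
> 3. Report the model $w_k=x_{k,S}$.
> 4. In one exchange, add $\sum_l\mathcal W^t_{kl}(v_{l,j}-v_{k,j})$ to $\varphi_{k,j}$ for every $j$.

Cascade is a stationary linear method, and induction on $j$ shows that it satisfies Assumption 1. It uses no clock, identifiers, network size or window length. Disconnected nodes need not compute.

## 3 On the convergence under arbitrary schedules

The proofs are in Appendix B.

### 3.1 Rest states of exact methods

A *phase* consists of $D$ consecutive rounds with the same single link, or of $D$ idle rounds.

**Theorem 1 (Rigidity).** *Run a stationary linear method satisfying Assumptions 1 and 2 on a quadratic instance. Fix a finite sequence of phases, the first of them idle. As $D\to\infty$, the models at the ends of the phases converge to those of the following process.*

- *After the first phase, $w_k=c_k$. Later idle phases change nothing.*
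- *A phase with link $\{k,l\}$ changes only $w_k$ and $w_l$, by*
$$w_k,\,w_l\ \leftarrow\ (H_k+H_l)^{-1}(H_kw_k+H_lw_l).\tag{2}$$

### 3.2 Exponential lower bound for exact methods

If the Hessians commute, (2) is weighted averaging in each coordinate of a common eigenbasis. It then takes only polynomially many windows (Lemma 2). Our main result shows that this fails for general data.

**Theorem 2 (Lower bound).** *For every sufficiently large $\ell$ there is a ridge regression instance with*
$$K=O(\ell^4),\qquad d=2\ell+2,\qquad \kappa\le K^{27},$$
*together with a finite list of links of a star. Let one period consist of an idle phase followed by one phase for each link in the list. For every stationary linear method satisfying Assumptions 1 and 2, and every sufficiently large $D$:*

1. *The product of the mixing matrices over one period is within $2^{-K}$ of $J$ in operator norm.*
2. *The solution has $|w^\star|\ge10$. Yet every node has $|w_k|\le3$ at the end of every phase of the first $2^\ell$ periods.*

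Only the threshold for $D$ depends on the method. Averaging these models over nodes or periods does not help, since they all lie in one ball.

The proof exploits the fact that a meeting between nearly equal models is almost reversible. We repeatedly replace the center of the star by a group of nodes in two additional dimensions. This group reproduces every old meeting by many meetings between much closer models. Each replacement adds polynomially many nodes and divides our bound on the total dissipation by four.

### 3.3 Accelerated rate at a prescribed accuracy

**Theorem 3 (Cascade).** *Let $0<\varepsilon\le1/2$, $\Delta=\max\{|w^\star|,\max_k|c_k|\}$ and $S=\lceil\sqrt\kappa\,\ln(8\kappa/\varepsilon^2)\rceil$. On every schedule, once*
$$2S\log_2\!\big(120K^{3/2}\big)$$
*consecutive mixing windows have elapsed, Algorithm 1 satisfies $|w_k^t-w^\star|\le\varepsilon\Delta$ at all nodes and in all later rounds. The functions $F_k$ need not be quadratic.*

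**Remark 1.** Each round costs $S$ gradients and $S$ vectors per active link. Up to logarithms, the number of windows is optimal for span-based methods with one exchange per round. Indeed, such methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds on a complete graph [Arjevani and Shamir, 2015].

## 4 Discussion and conclusions

Among stationary linear methods that settle, exact convergence is incompatible with keeping pace with gossip on all schedules. Allowing a limiting error of $\varepsilon$ removes the obstruction, at a cost logarithmic in $1/\varepsilon$.

The lower bound has definite limits. Its periods are exponentially long, so it is consistent with guarantees that are polynomial in $B$. It does not cover decreasing stepsizes, separate memory for each neighbor, or nonlinear control logic. It also uses a growing dimension and condition number. The behavior for fixed $d$ or fixed $\kappa$, and the best exponent in place of $1/4$, remain open.

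## References

- S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
- B. Chazelle. The total s-energy of a multiagent system. *SIAM J. Control Optim.*, 2011.
- B. Francis and W. Wonham. The internal model principle of control theory. *Automatica*, 1976.
- L. He, A. Bian and M. Jaggi. CoLa: Decentralized linear learning. *NeurIPS*, 2018.
- J. Hendrickx and J. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Autom. Control*, 2013.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 2014.
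- D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*, 2021.
- H. Li and Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. arXiv:2104.02596, 2021.
- J. Lu, C. Y. Tang, P. Regier and T. Bow. Gossip algorithms for convex consensus optimization over networks. *IEEE Trans. Autom. Control*, 2011.
- K. Mishchenko, F. Iutzeler, J. Malick and M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. *ICML*, 2018.
- A. Nedić, A. Olshevsky, A. Ozdaglar and J. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Trans. Autom. Control*, 2009.
- A. Nedić, A. Olshevsky and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.
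- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.
- A. Sundararajan, B. Van Scoy and L. Lessard. Analysis and design of first-order distributed optimization algorithms over time-varying graphs. *IEEE Trans. Control Netw. Syst.*, 2020.
- L. Svensson and J. Koller. Driving a capacitive load without dissipating $fCV^2$. *IEEE Symp. Low Power Electronics*, 1994.
- D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
- M. Zhu and S. Martínez. Discrete-time dynamic average consensus. *Automatica*, 2010.

# Appendix

## A Definitions

**Definition 2 (System).** A *system* in $\mathbb R^n$ is a finite set of nodes with symmetric matrices $H_k\succeq I$. Node $0$, the *courier*, has $H_0=mI$, and $m$ is its *mass*. A *configuration* $\mathbf w=(w_k)$ assigns a position to each node. The *momentum* of node $k$ is $H_kw_k$. The *energy* and the *center* of $\mathbf w$ are
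$$\|\mathbf w\|^2=\textstyle\sum_kw_k^\top H_kw_k,\qquad \big(\sum_kH_k\big)^{-1}\sum_kH_kw_k .$$

**Definition 3 (Moves and tours).** A *move with node $k\ne0$* adds an arbitrary vector $q$, possibly zero, to the courier's momentum and subtracts it from that of $k$. Its *range* is the larger of the values of $|w_0-w_k|$ before and after the move.

A *tour* is a finite sequence of moves, starting from a configuration $\mathbf w^0$, in which every $k\ne0$ occurs. Its *range* is the largest range of its moves. Its *radius* is the largest $|w_k|$ attained. Its *swing* is the largest value of $\big|\|\mathbf w\|^2-\|\mathbf w^0\|^2\big|$ attained.

Moves preserve the center, and each can be undone by a move of the same range.

## B Proofs

Section B.1 collects elementary facts. Section B.2 contains the construction, and Section B.3 proves the theorems.

### B.1 Observations and properties

Let $P_k$ denote the update (2) on the link $\{0,k\}$.

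**Lemma 1 (Shadowing).** *A move of range at most $\rho$ changes the energy by at most $m\rho^2$. Suppose $\mathbf w^0,\mathbf w^1,\dots$ arise from such moves with nodes $k_1,k_2,\dots$. Put $\hat{\mathbf w}^0=\mathbf w^0$ and $\hat{\mathbf w}^t=P_{k_t}\hat{\mathbf w}^{t-1}$. Then*
$$\|\hat{\mathbf w}^t-\mathbf w^t\|^2\le tm\rho^2 .$$

*Proof.* In the energy norm, $P_k$ is the orthogonal projection onto $\{w_0=w_k\}$. Placing the courier at $w_k$ shows that $\|\mathbf w-P_k\mathbf w\|^2\le m|w_0-w_k|^2$. A move with $k$ preserves $P_k\mathbf w$, so the first claim follows from Pythagoras. For the second, write
$$\hat{\mathbf w}^t-\mathbf w^t=P_{k_t}(\hat{\mathbf w}^{t-1}-\mathbf w^{t-1})-(\mathbf w^t-P_{k_t}\mathbf w^t).$$
The two terms are orthogonal. The squared error therefore grows by at most $m\rho^2$ per move. ∎

The next lemma uses the sorting argument of Nedić et al. [2009].

**Lemma 2 (Scalar averaging).** *Let real numbers $x_k$ with weights $h_k\in[1,\kappa]$ have weighted mean zero. Apply weighted pairwise averaging along any sequence of links that together connect all $K$ nodes. Then $\sum_kh_kx_k^2$ is multiplied by at most $1-1/(2\kappa K^3)$.*

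*Proof.* Normalize the sum to one. Some $|x_k|$ is at least $(\kappa K)^{-1/2}$, and some value has the opposite sign. Two consecutive sorted values therefore differ by some $\delta\ge\kappa^{-1/2}K^{-3/2}$. Averaging two nodes on one side of this gap keeps them on that side. The first link across the gap lowers the sum by at least $\frac{h_kh_l}{h_k+h_l}\delta^2\ge\delta^2/2$, and no link raises it. ∎

**Lemma 3 (Total variation of gossip).** *Let $p_0$ be a probability row vector. Let $p_{i+1}=p_iW_i$, where each $W_i$ is doubly stochastic with diagonal at least $1/2$. Then*
$$\textstyle\sum_i\|p_{i+1}-p_i\|_1\le K\,\|p_0-\mathbf 1^\top/K\|_1 .$$

*Proof.* Let $\psi_j(p)$ be the sum of the $j$ largest entries of $p$, and put $\Psi=\sum_{j=1}^K\psi_j$. One step has the form $p'=(p+q)/2$, where $q=p(2W_i-I)$ is majorized by $p$.

Order the indices so that $p'$ is nonincreasing. In this order, let $\alpha_j\ge0$ and $\beta_j\ge0$ be the amounts by which the $j$-th partial sums of $p$ and $q$ fall short of $\psi_j(p)$. Then $\psi_j(p)-\psi_j(p')=(\alpha_j+\beta_j)/2$, and the partial sums of $p-p'$ are $(\beta_j-\alpha_j)/2$. Hence
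$$\|p-p'\|_1\le\textstyle\sum_j(\alpha_j+\beta_j)=2\big(\Psi(p)-\Psi(p')\big).$$
Sum over the steps, and use $j/K\le\psi_j(p)\le j/K+\frac12\|p-\mathbf 1^\top/K\|_1$. ∎

### B.2 Main lemma

Fix $\ell\ge2$ and a sufficiently large absolute constant $C_1$. Put
$$Q=\lceil C_1\ell^{3/2}\rceil,\qquad a=20Q^2,\qquad m_0=4a\ell,\qquad R=Q^9,\qquad \Lambda=R^6 .$$
The constants in $O(\cdot)$ in this subsection are absolute and do not depend on $C_1$.

**Lemma 4 (Refinement).** *Consider a system in $\mathbb R^n$ with $n\le2\ell$, all $H_k\preceq\Lambda I$, and $a\ell+3a\le m\le m_0$. Suppose it has a tour with $N$ moves, range at most $\rho$ and swing at most $m_0R^2\rho^2$.*

*Then there is a system in $\mathbb R^{n+2}$ with between $Q^2$ and $a$ additional nodes, all matrices at most $\Lambda I$, and courier mass in $[m-3a,m]$. It has a tour with the following properties.*

1. *It has at most $NR^2/256$ moves, and range at most $\rho'=8\rho/R$.*
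2. *Its swing is at most $m_0R^2\rho'^2$.*
3. *Its radius exceeds the old radius by at most $\rho/2$.*
4. *The first $n$ coordinates of its center form the old center.*

*Proof.* Rescale positions so that $\rho=R$ and $\rho'=8$. Let $\xi,\eta$ be the unit vectors of the new plane. The *grid* is the set of integer points of $[-Q,Q]^2$.

**Step 1: the new system.** Each old node $k\ne0$ receives the matrix $H_k\oplus I_2$. Put $\Gamma=mR/(2aQ)$, so that $2\le\Gamma\le2\ell R/Q$. We add three kinds of nodes, where $\sigma=\pm1$.

| Node | Matrix | Home in the plane |
|---|---|---|
| *Peg* $\gamma$, for each grid point $\gamma$ | $I_n\oplus\Lambda I_2$ | $\gamma$ |
| *Cart* $(j,\sigma)$, for $-Q\le j\le Q$ | $I+(\Lambda-1)\,\omega_{j\sigma}\omega_{j\sigma}^\top$ | $(j,0)$ |
| *Lever* $(i,\sigma)$, for $1\le i\le n$ | $I+a(\sigma e_i-\Gamma\xi)(\sigma e_i-\Gamma\xi)^\top$ | $(0,0)$ |

Here $\omega_{j\sigma}$ is the unit vector along $\xi+\sigma(j/Q)\eta$. The two pegs with homes $(0,\pm Q)$ are the *reservoirs*.

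The number $\nu$ of added nodes lies between $Q^2$ and $a$, and all matrices lie between $I$ and $\Lambda I$. The new courier has mass $m'=m-\nu-2a\ge m/4$ and home $(0,0)$.

Let $\mathbf w$ be an old configuration, and let $x\in\mathbb R^n$ satisfy $|x-w_0|\le R$. Put $\theta=(Q/R)(x-w_0)$, so $|\theta_i|\le Q$. A *posture* for $(\mathbf w,x)$ is a new configuration of the following form.

- Each old node $k\ne0$ is at $(w_k,0)$.
- The courier and the carts are at $(x,\text{home})$.
- Lever $(i,\sigma)$ is at $(x,\sigma\theta_i\xi)$.
- Peg $\gamma$ is at $(x,\gamma+f_\gamma/\Lambda)$, for some plane vector $f_\gamma$ called its *load*.

In a posture, lever $(i,\sigma)$ has $\mathbb R^n$-momentum $x+a(x_i-\Gamma\theta_i)e_i$. Its plane momentum is $\sigma\pi_i\xi$, where
$$\pi_i=(1+a\Gamma^2)\theta_i-a\Gamma x_i .$$
The courier and the added nodes therefore have total $\mathbb R^n$-momentum
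$$(m'+\nu+2a)x-2a\Gamma\theta=mw_0 .\tag{3}$$
Thus the group can stand at $x$ while carrying the momentum of the old courier at $w_0$.

The *parked configuration* for $\mathbf w$ is the posture with $x=w_0$ in which only the reservoirs are loaded. Their plane positions are $\pm\zeta(\mathbf w)\eta$, where $\zeta(\mathbf w)>0$ solves
$$2\Lambda\zeta(\mathbf w)^2=2\Lambda Q^2+\|\mathbf w^0\|^2-\|\mathbf w\|^2 .$$
Along the old tour, the swing bound gives $\Lambda|\zeta-Q|\le m_0R^4$. The energy of a parked configuration is $\|\mathbf w\|^2+2\Lambda\zeta^2$ plus a constant. Hence **all parked configurations have the same energy**.

We will replace each old move $\mathbf w\to\mathbf w'$ by new moves leading from one parked configuration to the next.

**Step 2: shipments.** To *ship* $q$ from node $b$ to node $c$ is to transfer momentum $q$ from $b$ to $c$ and change nothing else. Suppose that, for some $x$ and some grid points $\gamma_b,\gamma_c$, the following hold after any fraction of $q$ has been shipped:

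- the courier and every peg are within distance $2$ of $(x,\text{home})$;
- $b$ and $c$ are within distance $3$ of $(x,\gamma_b)$ and $(x,\gamma_c)$.

We claim that the shipment can be carried out with
$$O\big(Q+(1+|q|/m')(1+|\gamma_b-\gamma_c|)\big)\tag{4}$$
moves of range at most $8$.

The courier steps from grid point $\gamma$ to a neighbor $\gamma+e$ by taking momentum $m'e$ from peg $\gamma$. That peg recoils by $m'/\Lambda\le1/2$. Using shortest grid paths, proceed as follows.

1. Walk to $\gamma_b$.
2. Split $q$ into $\max\{1,\lceil|q|/m'\rceil\}$ equal parcels. For each parcel, take it from $b$, walk to $\gamma_c$, give it to $c$, and return to $\gamma_b$ by undoing the steps.
3. Undo the initial walk.

If $c$ is the courier, it simply keeps the parcels.

All recoils cancel by the end. A parcel displaces the courier by at most $1$, and no peg has more than two recoils outstanding. The courier is thus within $3$ of its current grid point, and its partner is within $4$ of that point. A step adds at most $1$, which proves the claim.

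All loads and shipped vectors below have norm $O(m_0R^4)$, which is less than $\Lambda$. In particular, every peg's plane position stays within $1$ of its home between shipments.

**Step 3: reaching, pushing and retracting.** Let the old move involve node $k$. We vary $(\mathbf w,x)$ along three line segments.

1. Keep $\mathbf w$ fixed, and take $x$ from $w_0$ to $w_k$.
2. Take $\mathbf w$ to $\mathbf w'$, with $x$ following node $k$.
3. Keep $\mathbf w'$ fixed, and take $x$ from $w_k'$ to $w_0'$.

Throughout, $|x-w_0|\le R$. On each segment the total changes satisfy
$$|\delta x|,\ |\delta w_0|,\ |\delta(x-w_0)|\le2R .$$
For the second segment, note that the transferred momentum $q$ satisfies $|(H_k^{-1}+I/m)q|\le2R$. This bounds both $|H_k^{-1}q|$ and $|q|/m$.

It follows that, on one segment, the $\mathbb R^n$-momentum of any node changes by at most $3mR$. Moreover,
$$|\delta\pi_i|\le m\Gamma\big(|\delta(x-w_0)_i|+|\delta x_i|\big)\le4m\Gamma R,$$
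$$2\textstyle\sum_i|\delta\pi_i|\le\Pi:=8\sqrt n\,m\Gamma R .$$
Observe that $\Pi/m'=O(\ell^{3/2}R^2/Q)$.

Divide the segment into $M=\lceil12amR\rceil$ equal slices. In each slice make two sets of shipments.

- Give every added node its required increment of $\mathbb R^n$-momentum, by shipping the negative of that increment to the courier. On the second segment do the same for node $k$, which is at $(x,0)$.
- Give every lever its increment $\sigma\,\delta\pi_i\,\xi/M$. Ship it from the peg $(j,0)$ whose home is nearest to the lever at the start of the slice.

The old total momentum is constant along the segment. By (3), the courier therefore also ends with its required momentum. The result is a posture for the end of the slice.

We check the conditions of Step 2, using the value of $x$ at the start of the slice. The first set of shipments has total norm at most $2a\cdot3mR/M\le1/2$. Since all matrices dominate $I$, it displaces no node by more than $1/2$. For a lever with matrix $H$,
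$$H^{-1}\xi=\frac{(1+a)\xi+\sigma a\Gamma e_i}{1+a+a\Gamma^2},\qquad |H^{-1}\xi|\le\frac2\Gamma .$$
The second set thus displaces a lever by at most $8mR/M\le1/2$. The conditions hold, and in the second set we may take $\gamma_b=\gamma_c$.

By (4), the three segments use
$$O(MaQ+\Pi/m')=O\big(Q^8R+\ell^{3/2}R^2/Q\big)=O\big(\ell^{3/2}R^2/Q\big)$$
moves.

**Step 4: unloading the pegs.** We have reached a posture for $(\mathbf w',w_0')$ in which peg $(j,0)$ has some load $f_j\xi$. Paired levers received opposite momenta, so
$$\textstyle\sum_jf_j=0,\qquad \sum_j|f_j|\le3\Pi .$$
For each cart $(j,\sigma)$, put $q=\frac12f_j(\xi+\sigma(j/Q)\eta)$ and do the following.

1. Ship $q$ from peg $(j,0)$ to the cart. Since $q$ is parallel to $\omega_{j\sigma}$, the cart moves by only $q/\Lambda$.
2. Translate the cart by $(-j,\sigma Q)$ in $2Q$ equal steps, shipping each step vector to it from peg $(0,0)$. These vectors are orthogonal to $\omega_{j\sigma}$, so the cart moves by exactly the vector shipped.
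3. Ship $q$ from the cart to the reservoir $(0,\sigma Q)$.
4. Undo the translation.

Each step in the translation has length at most $1$, so Step 2 applies. The two shipments of $q$ have $\gamma_b=\gamma_c$. All carts together thus use $O(Q^3+\Pi/m')$ moves.

Afterwards every peg $(j,0)$ is unloaded. Since $\sum_jf_j=0$, the reservoir $(0,\sigma Q)$ has gained momentum $\sigma\big(\sum_jjf_j/2Q\big)\eta$. The reservoirs are therefore at $\pm\tilde\zeta\eta$, for some $\tilde\zeta\ge Q-1$.

**Step 5: parking.** So far we have used $N_1=O(\ell^{3/2}R^2/Q)$ moves. The configuration differs from the parked configuration for $\mathbf w'$ only in having $\tilde\zeta$ in place of $\zeta'=\zeta(\mathbf w')$. Parked configurations have equal energy, so Lemma 1 gives
$$2\Lambda|\tilde\zeta^2-\zeta'^2|\le64m'N_1 .$$
Since $\tilde\zeta+\zeta'\ge Q$, we get $\Lambda|\tilde\zeta-\zeta'|\le32m'N_1/Q$. Ship $\Lambda(\tilde\zeta-\zeta')\eta$ from the upper reservoir to the lower one. By (4), this takes $O(Q+N_1)$ moves, and it reaches the parked configuration exactly.

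**Step 6: conclusion.** One old move has been replaced by $O(\ell^{3/2}R^2/Q)=O(R^2/C_1)$ new moves. This is at most $R^2/256$ when $C_1$ is large. Every node other than the courier occurs in Step 3 for some old move, so the result is a tour. This proves property 1.

Every configuration is at most $R^2/256$ moves away from a parked one. Lemma 1 then gives property 2.

The point $x$ always lies in the convex hull of old positions. Every node is either at an old position or within $2Q+5\le R/2$ of $(x,0)$. This gives property 3.

Finally, the off-diagonal blocks of paired levers cancel. The sum of the new matrices is therefore block diagonal, and its $\mathbb R^n$-block is the old sum. Together with (3), this gives property 4. ∎

### B.3 Main theorems

**Proof of Theorem 1.**

*The limiting relation.* Consider all convergent one-dimensional solutions of (1) with $s^0=0$ and $u^t=0$, where $g^t$ is not required to be a gradient. Their limits $(y,g)$ form a linear subspace $\mathcal G\subseteq\mathbb R^r\times\mathbb R^r$.

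For $h\in[1,\kappa]$, define $T_h(y,g)=hy-g$. This map is injective on $\mathcal G$. Indeed, an element of its kernel is the limit of a run with $b=0$ and $e^t\to0$. By Assumption 2 it equals the limit of the zero run.

The error-free run with $b=1$ gives an element $(y(h),hy(h)-\mathbf 1)\in\mathcal G$ with $y_1(h)=1/h$. Let $\mathcal G_0$ be the span of these elements. Let $\mathcal V$ be the span of $\mathbf 1$ and all the vectors $y(h)$. Every $(y,g)\in\mathcal G_0$ has $y,g\in\mathcal V$ and $g_1=0$.

Choose finitely many $h_i$ such that $\mathbf 1$ and the $y(h_i)$ span $\mathcal V$. Take any other $h_*\in[1,\kappa]$. Then $T_{h_*}\mathcal G_0$ contains $\mathbf 1$ and every $(h_*-h_i)y(h_i)+\mathbf 1$, so it equals $\mathcal V$. By injectivity and dimension, $T_h\mathcal G_0=\mathcal V$ for every $h\in[1,\kappa]$.

Consequently, any element of $\mathcal G$ that $T_h$ maps into $\mathcal V$ belongs to $\mathcal G_0$. Applying this in an eigenbasis of $H$ gives the following fact.

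> $(*)$ Let $Y,Z$ be $r\times d$ matrices whose corresponding columns form pairs in $\mathcal G$. Suppose $I\preceq H\preceq\kappa I$ and the columns of $YH-Z$ lie in $\mathcal V$. Then the columns of $Y$ lie in $\mathcal V$, and the first row of $Z$ is zero.

*Passing to infinite phases.* Let $\mathcal A$ be the affine hull of the network states reachable under single-link schedules. Each type of round acts on $\mathcal A$ by an affine map. By Assumption 1, the powers of this map converge on reachable states, and hence on $\mathcal A$. Since $\mathcal A$ has finite dimension, any finite composition of phases converges to the composition of their limits.

Summing (1) over the nodes eliminates $u$. Thus, at the limit of a phase started from a reachable state, the columns of $(\sum_ky_k,\sum_kg_k)$ form pairs in $\mathcal G$. At that limit we also have $u_k=0$, and linked nodes have equal query points. These are affine conditions on the starting state, so they hold for every starting state in $\mathcal A$.

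Since $u_k=0$ at each limit, unique solvability shows that a node which is idle in the next phase does not change.

*Identifying the limits.* In the first phase each node runs alone, and $y_kH_k-g_k=\mathbf 1(H_kc_k)^\top$. By $(*)$, its limiting model is $c_k$, and the columns of $y_k$ lie in $\mathcal V$. We show that the latter property persists.

Let a phase with link $\{k,l\}$ replace $y_k$ and $y_l$ by a common value $y$. The network sums change by
$$Y=2y-y_k-y_l,\qquad Z=(y-y_k)H_k+(y-y_l)H_l ,$$
so the columns of $(Y,Z)$ form pairs in $\mathcal G$. With $H=(H_k+H_l)/2$,
$$YH-Z=y_k(H_k-H)+y_l(H_l-H)$$
has columns in $\mathcal V$. By $(*)$, the columns of $Y$, and hence of $y$, lie in $\mathcal V$. Also the first row of $Z$ vanishes, which is exactly (2). ∎

**Proof of Theorem 2.** Start in $\mathbb R^2$ with a courier of mass $m_0$ at the origin. Add two nodes at $(\pm1,0)$ with matrices
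$$I+\tfrac{m_0+2}{2}\,v_\pm v_\pm^\top,\qquad v_\pm=(\pm20,1)^\top .$$
The center is $(0,10)$. One zero move with each of these nodes forms a tour with $N=2$, range $1$, radius $1$ and swing $0$.

Apply Lemma 4 $\ell$ times. Before each application the dimension is at most $2\ell$, and the courier's mass is at least $m_0-3a(\ell-1)=a\ell+3a$. The final system has
$$d=2\ell+2,\qquad Q^2\le K\le3+a\ell=O(\ell^4),\qquad \kappa=\Lambda=Q^{54}\le K^{27}.$$
Its tour has radius at most $2$ and a center of norm at least $10$. Each application divides the bound on $N\rho^2$ by four, so $N\rho^2\le2\cdot4^{-\ell}$.

Let $c_k$ be the initial positions of this tour. The resulting quadratic instance is a ridge regression problem whose solution is the center.

Call the tour followed by its reversal a *loop*. It returns to its starting configuration. The list of links in the theorem consists of the links of $4K^4$ successive loops. By Lemma 2 with unit weights, the product of the mixing matrices over one period is within
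$$\big(1-1/(2K^3)\big)^{2K^4}\le e^{-K}$$
of $J$. This proves the first claim.

The first $2^\ell$ periods correspond to $2^\ell\cdot8K^4N$ moves. By Lemma 1, equalization stays within squared energy distance
$$2^\ell\cdot8K^4Nm_0\rho^2\le16K^4m_0\,2^{-\ell}$$
of the repeated loop. Since $K$ and $m_0$ are polynomial in $\ell$, this is at most $1/4$ for large $\ell$. As $H_k\succeq I$, all equalization iterates have $|\hat w_k|\le5/2$.

By Theorem 1, for large $D$ the method's models are within $1/2$ of these iterates at the ends of these finitely many phases. This proves the second claim. ∎

**Proof of Theorem 3.** Let $x_j^\circ,y_j^\circ$ be the iterates of the recursion in Algorithm 1 with $v_{k,j}$ replaced by the true average gradient. The standard bound for this scheme [Nesterov, 2004, §2.2] gives
$$|x_j^\circ-w^\star|^2\le2\kappa\,e^{-j/\sqrt\kappa}\Delta^2 .$$
Thus $|x_S^\circ-w^\star|\le\varepsilon\Delta/2$, and
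$$G:=\max_{k,j}|\nabla F_k(y_j^\circ)|\le\kappa\big(3\sqrt{2\kappa}+2\big)\Delta\le7\kappa^{3/2}\Delta .$$

Let $0=t_0<t_1<\cdots$ delimit the mixing windows, and let $n(t)$ be the number completed by time $t$. We construct numbers $E_j$, with $E_0=0$, such that for all $k$ and $t$,
$$|x_{k,j}^t-x_j^\circ|,\ |y_{k,j}^t-y_j^\circ|\le E_j\,2^{-n(t)/2}.\tag{5}$$

Assume (5) for stage $j$. Stack the gradients of that stage, one row per node, as $g^t=g^\circ+e^t$, where $g_k^\circ=\nabla F_k(y_j^\circ)$. Every row of $e^t$ has norm at most $\kappa E_j2^{-n(t)/2}$. The messages satisfy $v^0=g^0$ and $v^{t+1}=\mathcal W^tv^t+g^{t+1}-g^t$. Summation by parts gives
$$v^t=\Phi(t,0)g^\circ+e^t+\sum_{\tau<t}\big(\Phi(t,\tau)-\Phi(t,\tau+1)\big)e^\tau .$$

Fix $k$ and $t$, put $n=n(t)$, and let $p_\tau$ be row $k$ of $\Phi(t,\tau)$. Then $p_\tau=p_{\tau+1}\mathcal W^\tau$. Apply Lemma 3 backward in time, starting at $t_{i+1}$ when $i<n$ and at $t$ when $i=n$. This gives
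$$\sum_{\tau<t:\ n(\tau)=i}\|p_\tau-p_{\tau+1}\|_1\le2K^{3/2}\,2^{-(n-i)} .$$
Since $2\sum_{i\ge0}2^{-i/2}<7$, we obtain
$$\Big|v_k^t-\tfrac1K\textstyle\sum_lg_l^\circ\Big|\le\big(\sqrt K\,G+8K^{3/2}\kappa E_j\big)2^{-n/2}.$$

The two updates of stage $j$ now give (5) for stage $j+1$, with
$$E_{j+1}=19K^{3/2}E_j+2\sqrt K\,G/\kappa .$$
By induction, $E_j+G/\kappa\le(20K^{3/2})^jG/\kappa$. Therefore
$$|w_k^t-w^\star|\le\tfrac12\varepsilon\Delta+7\sqrt\kappa\,\Delta\,(20K^{3/2})^S\,2^{-n(t)/2}.$$
Our choice of $S$ gives $14\sqrt\kappa/\varepsilon\le6^S$. The last term is thus at most $\varepsilon\Delta/2$ whenever $n(t)\ge2S\log_2(120K^{3/2})$. ∎
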